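\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate}
\usepackage[numbers]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Error and Abundance of Local Minima in Knot Selection\\ for B-Spline Regression of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods for choosing the knots of a regression spline stop at a local minimum.
This paper studies how good such minima are when the knots are numerous and move continuously.
We consider the population squared error for splines of any degree $p\ge1$, a smooth positive design density, and a smooth regression function whose $(p+1)$-th derivative has $r\ge0$ zeros, all simple and interior.
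These zeros cut the domain into $r+1$ intervals.
Take any sequence of stationary points with distinct knots and error tending to zero.
We show that every compact subinterval that avoids the zeros and carries a nonvanishing share of the error is fitted asymptotically as well as its number of knots allows, with the sharp constant.
Conversely, every allocation of knots to the $r+1$ intervals, with at least a fixed number in each, is realized by a local minimum.
Hence there are at least $(1+o(1))K^r/r!$ local minima with $K$ knots.
If $r=0$, all the above sequences are asymptotically globally optimal.
If $r\ge1$, every number in $[1,\infty)$ is a limiting ratio of a locally minimal error to the optimal one.
We also give a necessary and sufficient test for such a sequence to be asymptotically globally optimal.
We do not exclude that some stationary points waste knots by accumulating them at the $r$ zeros.
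\end{abstract}

\section{Introduction}
A regression spline is a piecewise polynomial fitted by least squares, and its accuracy depends largely on where its pieces meet.
For fixed knots the fit is a linear problem.
As a function of the knots, the sum of squared residuals (SSR) is nonconvex and can have many stationary points \citep{jupp,kovacs}.
Branch-and-bound can find the global minimum \citep{mohr}, but most methods in use are local.

Two such methods select the knots from a grid of candidates.
\citet{goepp} approximate an $\ell_0$ penalty on the jumps of the highest derivative.
\citet{yg} bound the number of jumps, replace the bound by an exact trimmed $\ell_1$ penalty, and prove that the accumulation points of a proximal gradient method are local minima that respect the bound.
They use many candidates so that the knots can be placed nearly anywhere.
Their guarantee leaves open how a local minimum compares with the global one.
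On a fixed grid, local minimality in the coefficients does not test the positions at all: under a budget of $K$ knots, any least squares fit that uses $K$ candidates is a local minimum.
We therefore study the stronger notion that a fine grid imitates, in which the knots may slide.

Much is known about the global minimum.
\citet{bs} found its exact asymptotic error, and the corresponding knot density is a standard guide in regression \citep{agarwal}.
The results we know that limit the other minima require the $(p+1)$-th derivative of the target $f$ to keep one sign.
For linear splines and $f''>0$, \citet{bcsw} used topological degree to prove that the best approximation is unique if $\log f''$ is concave or the knots are many.
\citet{chow} extended this to discontinuous piecewise polynomials.
A constant $(p+1)$-th derivative leads to the uniqueness theory of optimal quadrature \citep{zhen}; see also \citet{karvonen} on locally optimal nodes.
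These sign conditions exclude every function that oscillates appreciably.

We allow sign changes, any degree $p\ge1$, and any smooth positive design density.
We work with the population squared error and distinct knots, and we assume that $f$ is smooth and that $f^{(p+1)}$ has only simple interior zeros, say $r$ of them.
In this setting we prove the following.
\begin{itemize}
\item Along \emph{every} sequence of stationary points with error tending to zero, the knots take the optimal density and spacing inside each interval between zeros that carries a share of the error (Theorem \ref{thm:stationary}).
No minimality is assumed.
If the error has the optimal order, its leading constant is an explicit function of the limiting fractions of knots in the $r+1$ intervals (Corollary \ref{cor:value}).
\item Every allocation that gives each interval at least a fixed number of knots is realized by a local minimum (Theorem \ref{thm:existence}).
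A single sign change thus creates unboundedly many local minima, with arbitrarily large relative error (Corollary \ref{cor:dichotomy}).
\item Stationary points with error tending to zero are asymptotically globally optimal if and only if the knots and the squared residual are asymptotically equally distributed (Proposition \ref{prop:test}).
\end{itemize}

The proofs borrow three classical ideas.
These are the Budan--Fourier count for splines \citep{dbs}, the comparison of a monospline with its own translate, used by Motornyi and Zhensykbaev for periodic quadrature \citep{zhen}, and the energy method for compactly supported solutions of higher order equations \citep{bernis}.
The translation argument does not apply directly without periodicity and a constant derivative.
The main work is to make it local and to combine it with a conservation law satisfied by stationary points.

Section \ref{sec:formulation} sets up the problem and recalls the size of the global minimum.
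The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}.
Section \ref{sec:conclusion} lists what remains open, and the appendices contain the proofs.

\section{Formulation}\label{sec:formulation}
We define the objective function and then describe the benchmark against which its local minima are measured.

\subsection{B-spline regression with movable knots}
Consider the model $y_i=f(x_i)+\epsilon_i$, where the $x_i$ have density $\rho$ on $[0,1]$.
Fix a degree $p\ge1$ and put
\[
m\coloneqq p+1,\qquad w\coloneqq f^{(m)},\qquad \varphi_t(x)\coloneqq (x-t)_+^p/p!.
\]
For $\bm t$ in the open simplex $\Delta_K\coloneqq\{0<t_1<\dots<t_K<1\}$, the B-splines of degree $p$ with interior knots $\bm t$ span the functions
\[
s=(\text{polynomial of degree at most }p)+\sum_{j=1}^Ka_j\varphi_{t_j}.
\]
Here $a_j$ is the jump of $s^{(p)}$ at $t_j$.
Up to scaling, these are the quantities that are counted in \citep{goepp,yg}.
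Let $s_{\bm t}$ be the projection of $f$ onto this space in $L^2(\rho)$.
Population knot selection is the problem
\[
\underset{\bm t\in\Delta_K}{\text{minimize}}\quad E(\bm t)\coloneqq\int_0^1(f-s_{\bm t})^2\rho\,dx .
\]
The function $E$ is continuously differentiable, and a \emph{stationary point} is a zero of its gradient in $\Delta_K$.
We write $E_K^*$ for the infimum of $E$ over $\Delta_K$.

\begin{assumption}\label{assump}
The functions $f$ and $\rho$ belong to $C^\infty[0,1]$, and $\rho>0$.
The zeros $z_1<\dots<z_r$ of $w$, where $r\ge0$, are simple and lie in $(0,1)$.
\end{assumption}

The condition on the zeros holds for an open dense set of smooth functions.
Let $I_0,\dots,I_r$ be the components of $[0,1]\setminus\{z_1,\dots,z_r\}$ from left to right, and let $\sigma_i$ be the sign of $w$ on $I_i$.

\subsection{The global minimum}
With $B_{2m}$ the Bernoulli number, define
\[
\omega\coloneqq\frac{|B_{2m}|}{(2m)!},\qquad g\coloneqq(\rho w^2)^{1/(2m+1)},\qquad G_i\coloneqq\int_{I_i}g\,dx,\qquad A_i\coloneqq\omega G_i^{2m+1}.
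\]
Let $\lambda_i$ be the probability measure on $I_i$ with density $g/G_i$.

\citet{bs} proved that, for smooth $f$, the squared unweighted $L^2[0,1]$ distance from $f$ to the splines of degree $p$ with $N$ free knots is $(1+o(1))\,\omega N^{-2m}(\int_0^1|w|^{2/(2m+1)})^{2m+1}$.
It follows that on any interval $J$, every spline $s$ with at most $N$ knots in $J$ satisfies
\begin{equation}\label{eq:lower}
\int_J(f-s)^2\rho\,dx\ge(1-o(1))\,\omega\Big(\int_Jg\,dx\Big)^{2m+1}N^{-2m}\qquad(N\to\infty).
\end{equation}
To see this, cut $J$ into finitely many parts on which $\rho$ is nearly constant, grant each part $\lceil\sqrt N\rceil$ extra knots, apply their theorem to each part, and use H\"older's inequality.
Together with Lemma \ref{lem:construction}, this gives
\begin{equation}\label{eq:global}
K^{2m}E_K^*\to A_*\coloneqq\omega\Big(\sum_iG_i\Big)^{2m+1}=\min\Big\{\sum_iA_i\kappa_i^{-2m}:\ \kappa_i>0,\ \sum_i\kappa_i\le1\Big\}.
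\end{equation}
The minimum is attained only at $\kappa_i=G_i/\sum_kG_k$.

\section{Local Minima}\label{sec:main}
We first describe all stationary points with small error, and then construct local minima.
For a sequence $\bm t^\nu\in\Delta_{K_\nu}$, let $E_\nu\coloneqq E(\bm t^\nu)$ and let $N_\nu(J)$ be the number of knots in $J$.
The distribution of the error is the probability measure
\[
\pi^\nu(J)\coloneqq E_\nu^{-1}\int_J(f-s_{\bm t^\nu})^2\rho\,dx .
\]

\begin{theorem}\label{thm:stationary}
Under Assumption \ref{assump}, let $\bm t^\nu$ be stationary points with $E_\nu\to0$.
Pass to a subsequence along which $\pi^\nu$ converges weakly, with limit $\pi$.
Let $J\subset I_i$ be any compact interval of positive length.
\begin{enumerate}[(a)]
\item $\pi=\sum_{k=0}^r\pi_k\lambda_k$ for some numbers $\pi_k\ge0$ with sum one.
\item $E_\nu^{1/(2m)}N_\nu(J)\to(A_i/\pi_i)^{1/(2m)}\lambda_i(J)$, where the limit is $\infty$ if $\pi_i=0$.
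\item If $\pi_i>0$, then all but a vanishing proportion of the knots $t_j\in J$ satisfy
\[
t_{j+1}-t_j=(1+o(1))\,h_\nu(t_j),\qquad h_\nu(x)\coloneqq\frac{G_i}{g(x)}\Big(\frac{\pi_iE_\nu}{A_i}\Big)^{1/(2m)}.
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:stationary} contains the proof.
When $\pi_i>0$, parts (a) and (b) say that \eqref{eq:lower} is an asymptotic equality on $J$.
Thus the first order conditions alone force the fit on $J$ to be asymptotically the best possible with the knots that lie in $J$.

Equally spaced knots have error $O(K^{-2m})$.
The next statement therefore covers every stationary point that a descent method can reach from them.

\begin{corollary}\label{cor:value}
Under Assumption \ref{assump}, let $\bm t^\nu$ be stationary points with $K_\nu\to\infty$ and $E_\nu=O(K_\nu^{-2m})$.
Suppose that $N_\nu/K_\nu$ converges weakly to $\kappa$, and put $\kappa_i\coloneqq\kappa(I_i)$.
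Then $\kappa_i>0$, the restriction of $\kappa$ to $I_i$ is $\kappa_i\lambda_i$, and
\begin{equation}\label{eq:value}
K_\nu^{2m}E_\nu\to\sum_{i=0}^rA_i\kappa_i^{-2m}.
\end{equation}
\end{corollary}

We do not prove that $\sum_i\kappa_i=1$ when $r\ge1$.
If $\kappa$ has mass at a zero $z_k$, the corresponding knots contribute nothing, and \eqref{eq:value} still holds.

One might hope that local minimality also balances the knots between the intervals.
It does not, however many knots there are.

\begin{theorem}\label{thm:existence}
Under Assumption \ref{assump}, there is an integer $k_*=k_*(p,f,\rho)$ with the following property.
For all integers $k_0,\dots,k_r\ge k_*$, the function $E$ has a local minimizer $\bm t\in\Delta_{k_0+\dots+k_r}$ with exactly $k_i$ knots in $I_i$, whose jumps are nonzero and have the sign $\sigma_i$.
As $\min_ik_i\to\infty$,
\[
E(\bm t)=(1+o(1))\sum_{i=0}^rA_ik_i^{-2m}.
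\]
\end{theorem}

This is proved in Appendix \ref{app:existence}.
The minimizers have distinct knots, so they are different from the degenerate stationary points with coalescing knots described by \citet{jupp}.
The two theorems give a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let Assumption \ref{assump} hold.
\begin{enumerate}[(a)]
\item If $r=0$, every sequence of stationary points with $E_\nu\to0$ satisfies $E_\nu/E^*_{K_\nu}\to1$.
\item If $r\ge1$ and $K\ge(r+1)k_*$, then $E$ has at least $\binom{K-(r+1)k_*+r}{r}$ local minimizers in $\Delta_K$.
For every $\tau\in[1,\infty)$ there are local minimizers $\bm t^K\in\Delta_K$ with $E(\bm t^K)/E_K^*\to\tau$.
\end{enumerate}
\end{corollary}

Spreading the error evenly over the knots is a classical rule for placing them \citep{deboor}.
At a stationary point it becomes an exact asymptotic criterion, which refers only to the knots and the residual.

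\begin{proposition}\label{prop:test}
Under Assumption \ref{assump}, let $\bm t^\nu$ be stationary points with $E_\nu\to0$.
Then $E_\nu/E^*_{K_\nu}\to1$ if and only if
\begin{equation}\label{eq:test}
\sup_{0\le x\le1}\big|N_\nu([0,x])/K_\nu-\pi^\nu([0,x])\big|\to0 .
\end{equation}
\end{proposition}

Finally, the local minima of Theorem \ref{thm:existence} are present in large noisy samples.

\begin{proposition}\label{prop:sample}
Let Assumption \ref{assump} hold.
Let $(x_i,\epsilon_i)$, $i=1,\dots,n$, be i.i.d., with $\epsilon_i$ centered, of finite variance, and independent of $x_i$.
Fix $k_0,\dots,k_r\ge k_*$.
Almost surely, for all large $n$, the least squares SSR has a local minimizer in the knots with $k_i$ knots in $I_i$.
Its population error converges to that of the minimizer constructed for Theorem \ref{thm:existence}.
\end{proposition}

The corollaries and propositions are derived in Appendix \ref{app:consequences}.

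\section{Examples}\label{sec:examples}
The following examples use cubic splines.
The numbers are evaluations of the limits above.

\subsection{No sign change}
The functions $e^x$ and $\log(1+x)$ have $r=0$.
Fix any smooth positive design density and start a descent method from equally spaced knots.
If it ends at a stationary point with distinct knots, its error is $(1+o(1))E_K^*$ as $K\to\infty$.

\subsection{One or more sign changes}
Let $\rho=1$ and $f(x)=(x-\frac12)^5$, so that $r=1$ and $A_0=A_1$.
For every $\kappa_0\in(0,1)$ there are local minima with a limiting fraction $\kappa_0$ of the knots in the left half, and
\[
E/E_K^*\to2^{-9}\big(\kappa_0^{-8}+(1-\kappa_0)^{-8}\big).
\]
The ratio is about $3.1$ for $\kappa_0=2/5$, about $12.9$ for $\kappa_0=1/3$, and about $128$ for $\kappa_0=1/4$.
For $f(x)=\cos(r\pi x)$ with $r\ge1$, the fourth derivative has $r$ simple interior zeros, so there are at least $(1+o(1))K^r/r!$ local minima.

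\section{Concluding Remarks}\label{sec:conclusion}
For the population loss under Assumption \ref{assump}, knot selection with small error separates asymptotically into two tasks.
Sliding the knots to a stationary point settles their placement inside each interval $I_i$ that carries error.
It need not settle how many knots each interval receives.
This suggests that the nonlocal moves of a grid method such as that of \citet{yg} are best spent on the allocation, with \eqref{eq:test} as a guide.

We have not shown that each allocation carries only one local minimum, or that knots cannot accumulate at the zeros of $w$.
Points with multiple knots and stationary points whose error stays away from zero are not covered, and $k_*$ is not explicit.
A version of Theorem \ref{thm:stationary} for noisy data, with $K$ growing with $n$, would need an argument that does not rely on exact counts of sign changes.

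\begin{appendices}

\section{Proofs of the results}
Put $d\coloneqq2m-1\ge3$.
The letters $c$ and $C$ denote positive constants.
They may depend on $p,f,\rho$, on fixed intervals and on $\pi$, but not on the knots.

\subsection{Counting sign changes}
Let $u_0,\dots,u_d$ be piecewise smooth functions on a bounded interval, each with finitely many zeros, such that $u_{k+1}$ has the sign of $u_k'$ on every piece.
Suppose that $u_0,\dots,u_{d-1}$ are continuous, except that $u_{d-1}$ may have finitely many jumps.
Let $V_k(x)$ be the number of sign changes in the list $(u_0,\dots,u_k)$ immediately to the right of $x$.
For a \emph{window} $(x,x']$, let $S(u_k)$ be the number of sign changes of $u_k$ in it, and let $D$ be the number of jumps of $u_{d-1}$ in it.
The Budan--Fourier count of the window is
\[
Z\coloneqq V_d(x)-V_d(x')+S(u_d)+2D .
\]

\begin{lemma}\label{lem:bf}
The count $Z$ is additive over adjacent windows, has the parity of $S(u_0)$, and satisfies
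\[
Z\ge V_k(x)-V_k(x')+S(u_k),\qquad 0\le k\le d .
\]
In particular, $Z\ge S(u_0)$.
If $k\le d$ and $u_0,\dots,u_{k-1}$ are continuous and vanish at an interior point of the window, then $Z\ge k$.
\end{lemma}

\begin{proof}
Additivity is clear.
The parity statement holds because $V_d$ is odd exactly when $u_0$ and $u_d$ have opposite signs.
Let $\iota\coloneqq V_{k+1}-V_k\in\{0,1\}$.
Where $u_k$ is continuous, we claim that
\[
S(u_k)\le S(u_{k+1})+\iota(x)-\iota(x').
\]
By additivity it suffices to consider a short window around one point.
If $u_k$ changes sign there, $\iota$ drops from $1$ to $0$.
Otherwise $\iota$ changes only if $u_{k+1}$ changes sign.
This proves the claim.
At a jump of $u_k$, the inequality fails by at most $2$.
Summing over $k$ gives the stated bound.
At a common zero of $u_0,\dots,u_{k-1}$, the number $V_k$ drops from $k$ to $0$.
\end{proof}

Let $s$ be a piecewise polynomial whose residual $e\coloneqq f-s$ is orthogonal in $L^2(\rho)$ to the polynomials of degree at most $p$.
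Define $u(t)\coloneqq\int_0^1e\varphi_t\rho\,dx$.
Then
\begin{equation}\label{eq:u}
u^{(m)}=(-1)^m\rho e,\qquad u^{(k)}(0)=u^{(k)}(1)=0\quad(0\le k<m).
\end{equation}
For $s=s_{\bm t}$, the normal equations and the envelope theorem give
\begin{equation}\label{eq:gradient}
u(t_j)=0,\qquad \partial E/\partial t_j=-2a_ju'(t_j).
\end{equation}
We call $s$ \emph{critical} if $e$ has the above orthogonality,
\begin{equation}\label{eq:critical}
s^{(m)}=\sum_{j=1}^La_j\delta_{t_j}+\sum_{k=1}^r(\alpha_k\delta_{z_k}-\beta_k\delta'_{z_k}),\qquad a_jw(t_j)\ne0,
\end{equation}
and $u=u'=0$ at each $t_j$ and at each $z_k$ with $\beta_k\ne0$.
These points are the \emph{contacts}.
The fit at a stationary point is critical, with all $\beta_k=0$.
The terms $\beta_k$ are needed only for Theorem \ref{thm:existence}.

The points $t_j$ and $z_k$ in \eqref{eq:critical} cut $[0,1]$ into \emph{cells}.
On each cell $e^{(m)}=w$ has one sign.
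Hence Lemma \ref{lem:bf} applies to
\[
u_k\coloneqq u^{(k)}\quad(0\le k<m),\qquad u_k\coloneqq(-1)^me^{(k-m)}\quad(m\le k\le d).
\]
Let $\chi$ be smooth.
If $\chi$ vanishes near the $z_k$, or if $s=s_{\bm t}$, integration by parts gives
\begin{equation}\label{eq:weak}
\int(\chi u)^{(m)}u^{(m)}\rho^{-1}dx=\int\chi uw\,dx .
\end{equation}

\begin{lemma}\label{lem:sign}
Let $J\subset I_i\cap(0,1)$ be a compact interval of positive length.
Every critical $s$ with sufficiently small error has $\sigma_iu>0$ somewhere in $J$.
\end{lemma}

\begin{proof}
Suppose that $uw\le0$ on $J$.
Let $J_l$ be the interval concentric with $J$ of length $(1+2^{-l})|J|/2$, and put $Y_l\coloneqq\int_{J_l}((u^{(m)})^2+|u|)$.
By \eqref{eq:u}, $Y_0$ is small when the error is small.
Use \eqref{eq:weak} with $\chi\ge0$ supported in $J_l$ and equal to one on $J_{l+1}$.
This gives
\[
Y_{l+1}\le C2^{ml}\|u\|_{H^m(J_l)}\|u\|_{H^{m-1}(J_l)}.
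\]
For $Y_l\le1$, the Gagliardo--Nirenberg inequalities on $J_l$ give $\|u\|_{H^m}\le CY_l^{1/2}$ and $\|u\|_{H^{m-1}}\le C\|u\|_{H^m}^{1-\gamma}\|u\|_{L^1}^\gamma$, where $\gamma=2/(2m+1)$.
Thus $Y_{l+1}\le C2^{ml}Y_l^{1+\gamma/2}$, and $Y_l\to0$ if $Y_0$ is small.
Then $u$ vanishes on the middle half of $J$, although it has finitely many zeros.
\end{proof}

\begin{lemma}\label{lem:exact}
Every critical $s$ with sufficiently small error has the following properties.
\begin{enumerate}[(a)]
\item Every window in $(0,1)$ has $Z=2P+S(u)$, where $P$ is its number of contacts.
\item The function $u$ changes sign exactly $r$ times.
The $k$-th change goes from $\sigma_{k-1}$ to $\sigma_k$, and its location tends to $z_k$ as the error tends to zero.
\item On every cell in $I_i$ that is not adjacent to a zero of $w$, the function $\sigma_ie^{(m-1)}$ increases from negative to positive values.
\item The function $|u|$ has no positive local minimum.
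\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bf}, a short window around a contact has $Z\ge2$, and $Z\ge3$ if $u$ changes sign there.
Hence $Z\ge2P+S(u)$ on every window.

Now take a window that reaches sufficiently close to $0$ and $1$.
By \eqref{eq:u}, $V_d\le m-1$ at its left end and $V_d\ge m$ at its right end.
On a cell in $I_i$, the signs of $e^{(m-1)}$ form a subword of $(-\sigma_i,\sigma_i)$.
The concatenation of these two-letter words has $2L+r+1$ sign changes, because equal letters meet at each $z_k$.
Therefore
\[
Z\le-1+(2L+r+1)+2D=2P+r .
\]
Lemma \ref{lem:sign} gives $S(u)\ge r$, so all these inequalities are equalities.
Additivity now gives (a).
Part (b) follows by applying Lemma \ref{lem:sign} to short intervals on both sides of each $z_k$.
Equality in $S(u_d)\le2L+r+1$ gives (c).
At a positive local minimum of $|u|$, Lemma \ref{lem:bf} with $k=1$ would give $Z\ge2$, contrary to (a).
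\end{proof}

In particular, a zero of $u$ that is not a contact is a sign change with $u'\ne0$.
So a stationary point with small error has at most $r$ knots that are not contacts, and they lie near the $z_k$.

\subsection{Proof of Theorem \ref{thm:stationary}}\label{app:stationary}
We begin with the functions that arise by magnifying $u$.
For fixed constants $c$ and $C$, let $\mathcal U$ be the set of $U\in C^{d-1}(\mathbb R)$ with the following properties.
\begin{itemize}
\item $U\ge0$, its zeros form a sequence $(y_k)_{k\in\mathbb Z}$ with $c\le y_{k+1}-y_k\le C$, and $U$ is unimodal on each \emph{gap} $[y_k,y_{k+1}]$.
\item $(-1)^mU^{(2m)}=1-\sum_ka_k\delta_{y_k}$ with $a_k\ge0$, and $|U^{(k)}|\le C$ for $k\le d$.
\item Off the zeros,
\[
H[U]\coloneqq U+\sum_{k=1}^{m-1}(-1)^{m+k}U^{(k)}U^{(2m-k)}+\tfrac12(U^{(m)})^2=(m+\tfrac12)\,\omega .
\]
\end{itemize}
This set is translation invariant and sequentially compact.
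Convergence means that the zeros converge, the derivatives of order less than $d$ converge locally uniformly, and the $d$-th derivatives do so off the zeros.
No new zero appears in a limit, because on each gap the limit is a unimodal polynomial of degree $2m$.

\begin{lemma}\label{lem:halfline}
If all gaps of $U\in\mathcal U$ on a half-line have the same length $\theta$, then $\theta=1$.
\end{lemma}

\begin{proof}
Translate the zeros on the half-line into $\theta\mathbb Z$.
With the Bernoulli polynomial $B_{2m}(\cdot)$ and the fractional part $\{\cdot\}$, put
\[
W(y)\coloneqq(-1)^m\theta^{2m}\big(B_{2m}(\{y/\theta\})-B_{2m}\big)/(2m)! .
\]
Then $W=W'=0$ on $\theta\mathbb Z$ and $(-1)^mW^{(2m)}=1$ elsewhere, so $H[W]$ is constant.
Averaging over a period and integrating by parts shows that $H[W]$ is $m+\frac12$ times the mean of $(W^{(m)})^2$.
This mean is $\omega\theta^{2m}$.

On the half-line, $U-W$ is a spline of degree $d$ with bounded derivatives that vanishes at its knots.
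Integration by parts reduces $\int((U-W)^{(m)})^2$ over any subinterval to boundary terms.
The integral over the half-line is therefore finite.
On a block of $m$ gaps, the square root of this integral is a norm on the finite-dimensional space of such splines.
Hence $U-W$ and its derivatives up to order $d$ tend to zero along the half-line, and $H[U]=H[W]$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:rigidity}
Let $0<\theta_0<1$.
There are $\theta_1>\theta_0$ and $M<\infty$ such that every $U\in\mathcal U$ with no gap shorter than $\theta_0$ has at most $M$ gaps shorter than $\theta_1$.
\end{lemma}

\begin{proof}
Call $\theta>0$ admissible if it is not a difference of two zeros of $U$.
For such $\theta$, put $v\coloneqq U(\cdot+\theta)-U$.
Call the $y_k$ positive nodes and the $y_k-\theta$ negative nodes.
Then $v$ is a spline of degree $d$.
At each node, $v$ has the sign of the node, and the jump of $(-1)^mv^{(d)}$ has that sign or is zero.

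We apply Lemma \ref{lem:bf} to $v,\dots,v^{(d)}$ on bounded intervals.
If necessary, we first add a small multiple of $y^d$ so that $v^{(d)}$ has no zeros.
This preserves the jumps and any given finite set of strict inequalities.
Let $\Lambda$ be the number of sign changes in the sequence of nodes in $[x,x']$.
Then
\[
\Lambda\le S(v)\le Z,\qquad S(v^{(d)})\le\Lambda+1 .
\]
By the definition of $Z$, it follows that
\begin{equation}\label{eq:budget}
0\le Z-\Lambda\le d+1,\qquad V_d(x')\le V_d(x)+1 .
\end{equation}
On windows whose ends are nodes, $Z-\Lambda$ is additive.
Call such a window \emph{exceptional} if it is of one of two types.
\begin{enumerate}[(i)]
\item For some $q$ we have $\Lambda<2q$, and the window contains $q$ disjoint intervals such that the signs of $v,v',v''$ strictly alternate at each left end and strictly agree at each right end.
\item The signs of $v,\dots,v^{(d)}$ strictly alternate at one point of the window and strictly agree at a later one.
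\end{enumerate}
Type (i) implies $Z-\Lambda\ge1$ by Lemma \ref{lem:bf}.
By \eqref{eq:budget}, a disjoint family contains at most $d+1$ windows of type (i).
It contains at most one of type (ii), since $V_d$ cannot rise from $0$ to $d$.

It therefore suffices to find $\theta'>\theta_0$ and $R$, independent of $U$, such that for admissible $\theta\in(\theta_0,\theta')$ every gap shorter than $\theta$ lies in an exceptional window of length at most $R$.
The lemma then holds with any $\theta_1\in(\theta_0,\theta')$.

If there are no such constants, take counterexamples $(U_l,\theta^l)$ with $\theta^l\to\theta_0$ and $R\to\infty$, translated so that the offending gap starts at the origin.
Pass to a limit $U\in\mathcal U$.
All its gaps have length at least $\theta_0$, and the offending one has length exactly $\theta_0$.
By Lemma \ref{lem:halfline}, this gap belongs to a finite maximal run of gaps of length $\theta_0$.
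Label the zeros of the run $y_1,\dots,y_{q+1}$, and let $y_k^l$ be the corresponding zeros of $U_l$.

Consider the window from the negative node $y_1^l-\theta^l$ to the positive node $y_{q+1}^l$.
For large $l$, its interior nodes form $q$ pairs $\{y_k^l,\,y_{k+1}^l-\theta^l\}$, and the $k$-th pair tends to $y_k$.
Thus $\Lambda$ is odd and at most $2q+1$, with equality only if $y_k^l<y_{k+1}^l-\theta^l$ for every $k$.
The offending gap violates this, so $\Lambda\le2q-1$.

The limit $v=U(\cdot+\theta_0)-U$ is nonzero at both ends of the limiting window.
Its interior knots are among $y_1,\dots,y_q$, and $v=v'=0$ at all these points.
If no polynomial piece of $v$ in the window vanishes identically, short intervals around $y_1,\dots,y_q$ have the signs required in (i).
Otherwise, take a maximal interval in the window on which $v=0$.
Since $v\in C^{d-1}$, just outside each end $y_*$ of this interval $v$ is a nonzero multiple of $(y-y_*)^d$.
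This gives the signs required in (ii).
In both cases the strict inequalities persist for large $l$.
So the offending gap lies in an exceptional window of bounded length, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
We drop the index $\nu$ and put $\eta\coloneqq E^{1/(2m)}$.
A gap is now an interval between consecutive knots.

\smallskip\noindent\emph{Step 1: a conservation law.}
Define
\[
H\coloneqq uw+\sum_{k=1}^{m-1}(-1)^ku^{(k)}e^{(m-k)}+\tfrac12\rho e^2 .
\]
Its jump at $t_j$ is $a_ju'(t_j)$, which is zero by \eqref{eq:gradient}.
Between the knots its derivative telescopes, so that
\begin{equation}\label{eq:law}
H'=uw'+\tfrac12\rho'e^2 .
\end{equation}
For $\chi\in C^\infty[0,1]$ and $1\le k<m$, integration by parts with \eqref{eq:u} gives
\[
\int\chi(-1)^ku^{(k)}e^{(m-k)}=\int(\chi u^{(k)})^{(m-k)}u^{(m)}\rho^{-1}.
\]
Together with \eqref{eq:weak} and Leibniz's rule, this yields constants $b_j$, depending only on $m$, such that
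\begin{equation}\label{eq:average}
\int\chi H=(m+\tfrac12)\int\chi\rho e^2+\sum_{j=1}^mb_j\int\chi^{(j)}u^{(m-j)}u^{(m)}\rho^{-1}.
\end{equation}

Since $E\to0$ and $w$ vanishes on no interval, the knots become dense in $[0,1]$.
The functions $u/\sqrt E$ are bounded in $H^m$ and vanish at the knots.
By compactness they tend to zero in $C^{m-1}$.
Hence \eqref{eq:weak} and \eqref{eq:average} imply
\begin{equation}\label{eq:limits}
\frac1E\int\chi uw\to\int\chi\,d\pi,\qquad \frac1E\int\chi H\to(m+\tfrac12)\int\chi\,d\pi .
\end{equation}

Let $X$ be smooth and vanish at $0,z_1,\dots,z_r,1$.
Then $Xw'/w$ extends smoothly.
Multiplying \eqref{eq:law} by $X/E$, integrating, and using \eqref{eq:limits}, we obtain
\begin{equation}\label{eq:profile}
\int(X'+Xg'/g)\,d\pi=0 .
\end{equation}
Taking $X$ supported in the interior of $I_i$ shows that $\pi$ is a multiple of $\lambda_i$ there.
Each $\lambda_i$ satisfies \eqref{eq:profile}, because $\int_{I_i}(Xg)'=0$.
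So the atoms of $\pi$ satisfy it too.
The integrand equals $X'$ at $0$ and $1$, and $\frac{2m+3}{2m+1}X'$ at each $z_k$.
These derivatives are arbitrary, so there are no atoms.
This proves (a).
If $\pi_i=0$, the error on $J$ is $o(E)$, and (b) follows from \eqref{eq:lower}.

From now on let $\pi_i>0$.
By Lemma \ref{lem:exact}, for large $\nu$ we have $uw\ge0$ near $J$, and all knots near $J$ are contacts.
There $|H'|\le C(uw+\rho e^2)$.
Since $\pi$ has no atoms, \eqref{eq:limits} shows that the functions $H/E$ are asymptotically equicontinuous on $J$.
They therefore converge uniformly to $(m+\frac12)\pi_ig/G_i$.
By the definition of $h$, this means that
\begin{equation}\label{eq:H}
H=(1+o(1))(m+\tfrac12)\,\omega\rho w^2h^{2m}\asymp\eta^{2m}\quad\text{uniformly on compact subsets of }I_i .
\end{equation}

\smallskip\noindent\emph{Step 2: the size of the gaps.}
Consider a block of $m$ consecutive gaps near $J$, of total length $\ell$.
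By Lemma \ref{lem:exact}(c), $|u_d|\le C\ell$ on the block.
The block contains $m+1$ double zeros of $u$, so by Rolle's theorem each $u_k$ with $k<d$ vanishes in it.
Hence
\begin{equation}\label{eq:local}
|u_k|\le C\ell^{2m-k}\quad(0\le k\le d),\qquad |H|\le C\ell^{2m}
\end{equation}
on the block.
By \eqref{eq:H}, $\ell\ge c\eta$.
In particular, at most $C\delta/\eta+2m$ knots of $J$ lie within $\delta$ of $\{0,1\}$.
So it suffices to prove (b) and (c) for $J\subset(0,1)$.

We next show that every gap meeting $J$ has length at most $C\eta$.
Fix a large $R$ and start from such a gap.
If the current gap has length $\ell$ and a gap longer than $2\ell$ lies within distance $(R+2m)\ell$, move to that gap.
The lengths grow geometrically and are all $o(1)$.
So this process stops at a gap within $o(1)$ of $J$, whose length we again call $\ell$.
Then \eqref{eq:local} holds within distance $R\ell$ of this gap, with $C$ independent of $R$.

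Take $0\le\chi\le1$ supported in that range, equal to one on the gap, and with $|\chi^{(j)}|\le C(R\ell)^{-j}$.
In \eqref{eq:average}, the terms with $j\ge2$ are $O(\ell^{2m+1}/R)$.
So is the term with $j=1$, because its integral equals $-\frac12\int(\chi'/\rho)'(u^{(m-1)})^2$.
On the gap $|e^{(m)}|\ge c$, so $\int\chi\rho e^2\ge c\ell^{2m+1}$.
With \eqref{eq:H} we obtain
\[
c\ell^{2m+1}\le CR\ell\eta^{2m}+C\ell^{2m+1}/R .
\]
For $R$ large this gives $\ell\le C\eta$.
The initial gap is no longer than the final one.

\smallskip\noindent\emph{Step 3: magnification.}
Choose any knot $x_0\in J$ for each $\nu$, and consider
\[
y\mapsto\frac{u(x_0+h(x_0)y)}{\rho(x_0)w(x_0)h(x_0)^{2m}} .
\]
Apply Step 2 on a slightly larger interval.
Along a subsequence, the rescaled knots converge to a locally finite set with bounded gaps.
By \eqref{eq:local}, the rescaled functions $u_k$ converge to the derivatives $U^{(k)}$ of a function $U\ge0$.
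The convergence is locally uniform, away from the limiting knots when $k=d$.
By Lemma \ref{lem:exact}(c),(d) and \eqref{eq:H}, $U$ has all the properties defining $\mathcal U$, except possibly the lower bound on single gaps.

Suppose that $q\ge2$ rescaled knots tend to one point $y_*$.
Then $U=U'=U''=0$ at $y_*$.
On each side, $U$ is a polynomial of degree exactly $2m$.
Choose $y<y_*<y'$ so that $[y,y']\setminus\{y_*\}$ contains no zero of $U,\dots,U^{(d)}$.
On this window $S(U^{(d)})\le1$, and Lemma \ref{lem:bf} gives $Z\ge3$.
Hence $V_d(y)-V_d(y')\ge2$ for $U$, and also for the rescaled $u$ when $\nu$ is large.
For the latter, Lemma \ref{lem:exact}(a),(c) gives $Z=2q$ and $S(u_d)\ge2q-1$.
Thus $V_d(y)-V_d(y')\le1$, a contradiction.

Since $x_0$ and $J$ were arbitrary, all gaps near $J$ have length at least $c\eta$.
All the limits $U$ therefore lie in one class $\mathcal U$.

\smallskip\noindent\emph{Step 4: conclusion.}
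Put $\gamma_j\coloneqq(t_{j+1}-t_j)/h(t_j)\in[c,C]$ for the knots in a fixed small neighborhood of $J$, and $\gamma_j\coloneqq c$ for all other $j\in\mathbb Z$.
Choose $j$ uniformly among the knots in $J$.
Let $\mathbb P$ be any subsequential weak limit of the law of $(\gamma_{j+k})_{k\in\mathbb Z}$ on $[c,C]^{\mathbb Z}$.
Since $N(J)\to\infty$, $\mathbb P$ is shift invariant.
By Step 3, every sequence in its support is the sequence of gap lengths of some $U\in\mathcal U$.

Let $\theta_0$ be the minimum of $\gamma_0$ on the support.
By shift invariance, all entries of all sequences in the support are at least $\theta_0$.
If $\theta_0<1$, Lemma \ref{lem:rigidity} shows that each such sequence has at most $M$ entries below some $\theta_1>\theta_0$.
Shift invariance then forces $\mathbb P(\gamma_0<\theta_1)=0$, contrary to the definition of $\theta_0$.
Thus $\gamma_0\ge1$ almost surely.

On the other hand, $\sum_{t_j\in J}\gamma_j=(1+o(1))\int_Jdx/h$.
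Part (a) and \eqref{eq:lower} give
\[
N(J)\ge(1-o(1))\Big(\frac{A_i}{\pi_iE}\Big)^{1/(2m)}\lambda_i(J)=(1-o(1))\int_J\frac{dx}{h}.
\]
So the mean of $\gamma_0$ under $\mathbb P$ is at most one, and $\gamma_0=1$ almost surely.
This holds for every limit $\mathbb P$, which proves (c).
It also gives $N(J)=(1+o(1))\int_Jdx/h$, which is (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:existence}}\label{app:existence}
\begin{proof}
Call a spline \emph{feasible} if it is a polynomial of degree at most $p$ plus, for each $i$, a sum of $k_i$ terms $a\varphi_t$ with $t\in\bar I_i$ and $\sigma_ia\ge0$.
Let $E_0$ be the infimum of the error over feasible splines.
By Lemma \ref{lem:construction},
\[
E_0\le(1+o(1))\sum_iA_ik_i^{-2m}.
\]
Choose $k_*$ so large that Lemma \ref{lem:exact}, and Lemma \ref{lem:sign} for one interval in each $I_i$, apply to errors up to $E_0$.
Require also that the $k$-th sign change of $u$ is closer to $z_k$ than to any other zero of $w$.
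We show that $E_0$ is attained and that no constraint is active.

\smallskip\noindent\emph{Step 1: the limit of a minimizing sequence.}
Pass to a subsequence along which the knots converge and the splines converge weakly in $L^2$ to some $s$.
The error of $s$ is at most $E_0$.
On $(0,1)$, the distribution $s^{(m)}$ is supported at the limiting knots.
Moreover, $ws^{(m)}$ is a nonnegative measure, being a limit of such measures.
Hence $s^{(m)}$ has the form \eqref{eq:critical}, with $a_jw(t_j)>0$ and $\beta_kw'(z_k)\ge0$.

Suppose that all the knots tending to $z_k$ belong to the same index $i$.
Then near $z_k$, $\sigma_is^{(m)}$ is itself a limit of nonnegative measures.
Consequently, if $\beta_k\ne0$, both neighboring intervals send a knot to $z_k$.
If $\beta_k=0\ne\alpha_k$, the neighboring interval of sign $\operatorname{sgn}\alpha_k$ does so.

Fix $z=z_k$ and drop the index.
Changing the sign of $f$ if necessary, assume $w'(z)>0$.
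If $\beta>0$, the terms $\alpha\varphi_z+\beta\,\partial_z\varphi_z$ of $s$ may be replaced by
\begin{equation}\label{eq:split}
a_-\varphi_{z-\varepsilon_1}+a_+\varphi_{z+\varepsilon_2},\qquad a_-=\frac{\alpha\varepsilon_2-\beta}{\varepsilon_1+\varepsilon_2}<0,\qquad a_+=\frac{\alpha\varepsilon_1+\beta}{\varepsilon_1+\varepsilon_2}>0,
\end{equation}
for small $\varepsilon_1,\varepsilon_2\ge0$, not both zero.
The resulting change $\psi$ in $s$ tends to zero in $L^2$.
Thus $s$ is a strong limit of feasible splines.
It remains one after adding a polynomial, after small changes of the $a_j$ and $t_j$, after small changes of $(\alpha,\beta)$ when $\beta\ne0$, and after small changes of $\alpha$ when $\alpha\ne0$.
None of these changes can lower its error, which equals $E_0$.
It follows that $s$ is critical, and that $u(z)=0$ if $\alpha\ne0$.

\smallskip\noindent\emph{Step 2: no knot stays at a zero of $w$.}
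Suppose that $\beta=0\ne\alpha$.
Then $z$ is a zero of $u$ but not a contact, so Lemma \ref{lem:exact}(a),(b) gives $u'(z)>0$.
Move the knot to the right if $\alpha>0$ and to the left if $\alpha<0$.
This respects the constraints and changes the error at the rate $-2|\alpha|u'(z)<0$, a contradiction.

Suppose that $\beta>0$ and $m\ge3$.
Then $u\in C^3$, and $t\mapsto\varphi_t$ is twice continuously differentiable in $L^2$.
With $\varepsilon\coloneqq\max(\varepsilon_1,\varepsilon_2)$, we have
\[
\psi=\tfrac12\beta(\varepsilon_2-\varepsilon_1)\,\partial_z^2\varphi_z+o(\varepsilon)\quad\text{in }L^2 .
\]
The replacement \eqref{eq:split} changes the error by
\[
-2a_-u(z-\varepsilon_1)-2a_+u(z+\varepsilon_2)+\|\psi\|_{L^2(\rho)}^2 .
\]
If $u''(z)\ne0$, this is $-\beta(\varepsilon_2-\varepsilon_1)u''(z)+o(\varepsilon)$, which is negative for a suitable one-sided choice.
If $u''(z)=0$, a short window around $z$ has $Z\ge3$.
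By Lemma \ref{lem:exact}(a), $Z=3$, so $u$ changes sign at $z$ and $u'''(z)\ne0$.
By Lemma \ref{lem:exact}(b), $u'''(z)>0$.
The choice $\varepsilon_1=\varepsilon_2$ then changes the error by $-\frac13\beta u'''(z)\varepsilon^2+o(\varepsilon^2)<0$.

Suppose that $\beta>0$ and $m=2$.
Then $e$ has a jump of size $\beta$ at $z$.
The choice $\varepsilon_1=\varepsilon_2=\varepsilon$ makes $s$ linear on $[z-\varepsilon,z+\varepsilon]$ and leaves it unchanged elsewhere (compare \citet{csw}).
The error changes by $-\frac13\rho(z)\beta^2\varepsilon+o(\varepsilon)<0$.
In every case we have a contradiction, so $\alpha=\beta=0$.

\smallskip\noindent\emph{Step 3: local minimality.}
The spline $s$ is now feasible.
If it had fewer than $k_i$ knots in $I_i$, we could lower the error by adding a small term of sign $\sigma_i$ at a point where $\sigma_iu>0$.
Such a point exists by Lemma \ref{lem:sign}.
Hence $s$ has exactly $k_i$ distinct knots in $I_i\cap(0,1)$, with nonzero jumps.
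Call its knot vector $\bm t$.
Since $u(t_j)=0$, we have $s=s_{\bm t}$.
The least squares jumps depend continuously on the knots, so $s_{\bm t'}$ is feasible for all $\bm t'$ near $\bm t$.
Thus $E(\bm t')\ge E_0=E(\bm t)$.
Finally, \eqref{eq:lower} on each $I_i$ gives $E_0\ge(1-o(1))\sum_iA_ik_i^{-2m}$.
\end{proof}

\subsection{Proofs of the corollaries and propositions}\label{app:consequences}
\begin{proof}[Proof of Corollary \ref{cor:value}]
Take any subsequence along which $\pi^\nu$ converges and $K_\nu^{2m}E_\nu\to b$.
By \eqref{eq:lower}, $b>0$.
Since $N_\nu(J)\le K_\nu$, Theorem \ref{thm:stationary}(b) forces $\pi_i>0$.
It also shows that $\kappa=(A_i/(b\pi_i))^{1/(2m)}\lambda_i$ on $I_i$.
Hence
\begin{equation}\label{eq:shares}
b\pi_i=A_i\kappa_i^{-2m}.
\end{equation}
Summing over $i$ identifies $b$, independently of the subsequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
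For (a), apply Theorem \ref{thm:stationary}(b) with $\pi_0=1$ and $J=[0,1]$, and use \eqref{eq:global}.
The binomial coefficient in (b) counts the allocations allowed in Theorem \ref{thm:existence}.
For $r\ge1$, the function $\sum_iA_i\kappa_i^{-2m}$ takes every value in $[A_*,\infty)$ on the open probability simplex.
Choose $(\kappa_i)$ with value $\tau A_*$, and allocations with $k_i/K\to\kappa_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
It suffices to argue along subsequences on which $\pi^\nu\to\pi$ and $N_\nu/K_\nu\to\kappa$.
As $\pi$ has no atoms, \eqref{eq:test} is then equivalent to $\kappa=\pi$.

If $E_\nu/E^*_{K_\nu}\to1$, then \eqref{eq:global} and \eqref{eq:value} give $\kappa_i=G_i/\sum_kG_k$.
By \eqref{eq:shares}, $\pi_i=\kappa_i$, and so $\kappa=\pi$.
Conversely, let $\kappa=\pi$.
Theorem \ref{thm:stationary}(b), for an index with $\pi_i>0$, shows that $K_\nu^{2m}E_\nu$ is bounded.
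Then \eqref{eq:shares} gives $b\kappa_i^{2m+1}=A_i$ for every $i$.
Hence $\kappa_i=G_i/\sum_kG_k$ and $b=A_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let $K=\sum_ik_i$.
The proof of Theorem \ref{thm:existence} applies to every minimizing sequence.
So the knot vectors of the feasible splines with error $E_0$ form a compact subset of $\Delta_K$.
Take a compact neighborhood of this set on which the allocation is constant and $s_{\bm t}$ is feasible.
On its boundary, $\min E>E_0$.

By the uniform law of large numbers, the empirical normal equations converge almost surely and uniformly on this neighborhood.
The limiting Gram matrices are uniformly positive definite.
Hence $\mathrm{SSR}/n\to E+\operatorname{Var}\epsilon_1$ uniformly there.
For large $n$, a minimizer of the SSR over the neighborhood is an interior point, and its population error tends to $E_0$.
\end{proof}

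\section{Construction of splines with prescribed signs of the jumps}
This appendix shows that the sign constraints in Appendix \ref{app:existence} cost nothing to leading order.
The main term is the Bernoulli error pattern of \citet{bs}.

\begin{lemma}\label{lem:construction}
Under Assumption \ref{assump}, as $\min_ik_i\to\infty$, there are feasible splines with error at most $(1+o(1))\sum_iA_ik_i^{-2m}$.
\end{lemma}

\begin{proof}
Fix $i$ and a small $\varepsilon>0$, and assume $\sigma_i=1$ for notation.
Let $0\le\chi\le1$ be smooth, compactly supported in the interior of $I_i$, and equal to one on $I_i$ except within $\varepsilon^2$ of its ends.
We discretize $\chi w$ and $(1-\chi)w\bm1_{I_i}$ separately by positive measures.
All primitives are taken from $0$.

Cut the two end intervals into $\lfloor\varepsilon k_i/(2m)\rfloor$ equal parts each.
On each part, replace the weight $(1-\chi)w$ by its $m$-point Gaussian rule, or by zero if it vanishes there.
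The first $m$ moments are preserved.
So the $m$-fold primitive of the difference vanishes outside these parts and is bounded by $C(\varepsilon/k_i)^m$.
This uses at most $\varepsilon k_i$ atoms.

Let $\Phi(x)\coloneqq\lambda_i([0,x])$ and $M\coloneqq\lfloor(1-\varepsilon)k_i\rfloor$.
At each point $x=\Phi^{-1}(j/M)$ with $0<j<M$, place the mass $\chi(x)w(x)/(M\Phi'(x))$.
Put $\bar B_0\coloneqq1-\sum_{j\in\mathbb Z}\delta_j$ and $\bar B_k\coloneqq B_k(\{\cdot\})/k!$ for $k\ge1$, so that $\bar B_{k+1}'=\bar B_k$.
The difference between $\chi w$ and these masses is $\chi w\,\bar B_0(M\Phi)$.
On the support of $\chi$, $\Phi'$ is smooth and positive.
Repeated integration by parts therefore shows that the $m$-fold primitive of this difference is
\[
\chi w\,(M\Phi')^{-m}\bar B_m(M\Phi)+O(M^{-m-1})\quad\text{uniformly on }[0,1].
\]
The mean of $\bar B_m^2$ is $\omega$.
So the squared $L^2(\rho)$ norm of the first term is at most
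\[
(1+o(1))\,\omega M^{-2m}\int_{I_i}\rho w^2(G_i/g)^{2m}dx=(1+o(1))A_iM^{-2m}.
\]

Subtracting all these primitives, for all $i$, from $f$ gives a feasible spline.
The main terms for different $i$ have disjoint supports.
Letting $\min_ik_i\to\infty$ and then $\varepsilon\to0$ proves the lemma.
\end{proof}

\end{appendices}

\end{document}
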